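# A SHORT PROOF OF SAMUELS' THEOREM ON THE TWO-ARMED BANDIT WITH FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Samuels [6] showed that the finite-memory rules of Robbins, Isbell, and Smith and Pyke improve when their tests are postponed at random, and he computed the gain. We give a short, self-contained proof. The postponement is equivalent in law to inserting ignored tosses into the nonrandomized rule, and once this is seen, the mean lengths of blocks and tests are not needed.

**2. The problem and the rules.** Coins 1 and 2 fall heads with probabilities $p_1$ and $p_2$, and $q_i=1-p_i$. A player who does not know these numbers, and who remembers only the last $r\ge1$ tosses, wants the long-run proportion of heads to be large. As the formulas of [6] presuppose, we take $0<p_2<p_1<1$. The remaining values are treated after the proof.

The rules alternate between *long blocks* and *tests*. In a long block one coin, the *incumbent*, is tossed until the block contains $r$ tails in a row. The other coin, the *challenger*, is then tested, and it becomes the incumbent if it passes. There are two kinds of test.

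*Robbins [5] test.* The coins take turns, challenger first, until a head appears. The challenger passes if the head is its own.

*Isbell [3] and Smith and Pyke [7] tests.* A word $\delta=(\delta_1,\dots,\delta_s)$ of zeros and ones, $s\geq 1$, prescribes $s$ tosses, with 0 standing for the incumbent and 1 for the challenger. Call a toss *adverse* if it is a tail of the incumbent or a head of the challenger. The challenger fails at the first toss that is not adverse, and passes if all $s$ are adverse. We allow any word, and write $\rho$ for its number of ones.

Samuels' randomized rule has a parameter $0\le b<1$. Whenever the last $r$ tosses of the current long block are tails, an independent draw prolongs the block with probability $b$ and starts the test with probability $1-b$. The original rule is the case $b=0$.

**Theorem** (Samuels [6]). *Let $0<p_2<p_1<1$. For each of these tests and either starting coin, the number of tosses of coin 1 divided by the number of tosses of coin 2 converges almost surely to a constant $R(b)$. The function $R$ is strictly increasing on $[0,1)$. Its least upper bound, which is therefore not attained, is*

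$$
L=\begin{cases}(q_2/q_1)^r\,(p_1/p_2)&\text{for the Robbins test,}\\[2pt] (q_2/q_1)^{r+s-\rho}\,(p_1/p_2)^{\rho}&\text{for the test }\delta.\end{cases}
$$

*Its values are given by (3.2) for the Robbins test, and by (3.1) and (3.4) for the others.*

By the strong law for each coin, the limiting proportion of heads is $(p_1R(b)+p_2)/(R(b)+1)$, so this too increases strictly with $b$.

**3. The performance of the rules.** Besides the strong law we use only Wald's identity, in the following form. If trials are undertaken one at a time, each succeeding with conditional probability $p$ given the past, then the expected number of successes is $p$ times the expected number of trials.

To play a *round*, toss the incumbent until it gives either one head or $r$ tails, and in the second case carry out the test. The nonrandomized rule plays one round after another. We claim that the randomized rule produces tosses with the same joint law as the following procedure.

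> $(*)$ With probability $b$, make an *idle toss*: toss the incumbent and ignore the result. With probability $1-b$, play a round. Repeat.

To see this, attach each draw to the first of the $r$ tails that call for it, instead of the last. That is, mark the positions $1,2,\dots$ of a long block independently of each other and of the tosses, each with probability $1-b$. The block ends at toss $j+r-1$, where $j$ is the first marked position that begins $r$ tails in a row.

Now search for this $j$ from left to right. An unmarked position is passed over, whatever its outcome; this is an idle toss. From a marked position $j$ we toss until either $r$ tails have appeared, and the test starts, or a head appears at some position $h\le j+r-1$; this is a round. Such a head disqualifies all of $j,\dots,h$. The search then resumes at $h+1$, and no mark or toss from that position on has yet been examined. This is exactly $(*)$, with which we work from now on.

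Let $\theta_i$ be the probability that a round with incumbent $i$ ends in a change of incumbent. A *reign* of coin $i$, from its becoming incumbent until its replacement, contains on average $1/\theta_i$ rounds. Each round is preceded by an independent geometric number of idle tosses, with mean

$$c=b/(1-b).$$

Group the reigns in consecutive pairs, called *cycles*. The cycles are independent and identically distributed, with finite mean length. Let $n_i$ be the expected number of tosses of coin $i$ made in the rounds of a cycle. It does not depend on $b$. The strong law gives

$$
R(b)=\frac{n_1+c/\theta_1}{n_2+c/\theta_2}. \tag{3.1}
$$

This is the average of $n_1/n_2$ and $\theta_2/\theta_1$ with weights $n_2$ and $c/\theta_2$, and $c$ increases from $0$ to $\infty$ with $b$. It remains only to check that

$$\theta_2/\theta_1=L\qquad\text{and}\qquad n_1<Ln_2 .$$

*The Robbins rule.* Here $\theta_1=q_1^rp_2/(1-q_1q_2)$ and $\theta_2=q_2^rp_1/(1-q_1q_2)$, so $\theta_2/\theta_1=L$. Every round contains exactly one head. In a cycle, coin $i$ supplies that head in all rounds of its own reign except the last, and in the last round of the other reign. Wald's identity therefore gives $p_in_i=1/\theta_i$. Hence $n_1/n_2=Lp_2/p_1<L$, and (3.1) becomes

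$$
R(b)=L\,\frac{1/p_1+c}{1/p_2+c}=\Big(\frac{q_2}{q_1}\Big)^{r}\,\frac{1-q_1b}{1-q_2b}. \tag{3.2}
$$

*The other rules.* A whole round is itself a test of the second kind, whose word $e=(e_1,\dots,e_m)$ consists of $r$ zeros followed by $\delta$. Thus $m=r+s\ge2$. Let $a_{ik}$ be the probability that step $k$, when reached, is adverse to incumbent $i$. The pair $(a_{1k},a_{2k})$ is $(q_1,q_2)$ if $e_k=0$ and $(p_2,p_1)$ if $e_k=1$, so always $a_{1k}<a_{2k}$. Since $\theta_i=a_{i1}\cdots a_{im}$, we have $\theta_2/\theta_1=L$.

Let $v_{ik}$ be the expected number of times step $k$ is reached in a reign of coin $i$. Each time it is reached, the current round ends the reign with probability $a_{ik}\cdots a_{im}$, and this happens exactly once. By Wald's identity,

$$
v_{ik}=\frac1{a_{ik}\cdots a_{im}},\qquad\text{so}\qquad 1<\frac{v_{1k}}{v_{2k}}=\prod_{l=k}^m\frac{a_{2l}}{a_{1l}}\le L, \tag{3.3}
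$$

with equality only for $k=1$. Sorting the steps by the coin they use,

$$
n_1=\sum_{e_k=0}v_{1k}+\sum_{e_k=1}v_{2k},\qquad n_2=\sum_{e_k=0}v_{2k}+\sum_{e_k=1}v_{1k}. \tag{3.4}
$$

By (3.3), each of $v_{1k}$ and $v_{2k}$ is at most $L$ times the other, strictly so when $k\ge2$. Hence $n_1<Ln_2$, and the theorem is proved. ∎

The excluded values of $p_1$ and $p_2$ cause no difficulty. If $p_1=p_2$, all rules give the same proportion of heads. Suppose that $p_2<p_1$, with $p_2=0$ or $p_1=1$. If $\theta_1>0$, the proof is unchanged. Otherwise $\theta_1=0<\theta_2$, and coin 1 eventually reigns forever. Then $(*)$ gives $R(b)=(x+c)/y$, where $x$ and $y$ are the expected numbers of tosses of coins 1 and 2 in a round of that reign. This increases to infinity if $y>0$, and is infinite for every $b$ if $y=0$.

For Smith and Pyke's best word consisting only of ones, $s=\rho=r-2$. For their memory wheel, $s=2^r-r-2$ and $\rho=2^{r-1}-2$ (see [6]). The respective bounds are

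$$
(q_2/q_1)^r(p_1/p_2)^{r-2}\qquad\text{and}\qquad (q_2/q_1)^{2^{r-1}}(p_1/p_2)^{2^{r-1}-2}.
$$

Table I illustrates the approach to the bound. The first and last entries of its second row agree with those tabulated in [6].

TABLE I. *Values of $R(b)$ for $p_1=0.5$, $p_2=0.4$, $r=4$*

| Test | $b=0$ | $b=0.5$ | $b=0.9$ | $b=0.99$ | $L$ |
|---|---|---|---|---|---|
| Robbins | 2.07 | 2.22 | 2.48 | 2.58 | 2.59 |
| $\delta=(1,1)$ | 2.55 | 2.75 | 3.09 | 3.22 | 3.24 |

**4. Related problems.** Hellman and Cover [2] and Cover and Hellman [1] measure memory by the number of states of an automaton, in hypothesis testing and in the bandit problem respectively. They bound ratios of occupation probabilities by products of likelihood ratios. They approach their bounds with automata that seldom leave the states where these ratios are extreme.

Procedure $(*)$ shows that Samuels' rule works by the same mechanism. The rule appears to hesitate just before the test. In law, it waits before step 1 of a round, which for a test $\delta$ is the step where the ratio in (3.3) is largest. We use $(*)$ only to analyze the rule, so it need not itself obey the restriction to the last $r$ tosses.

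**5. Acknowledgment.** The theorem and formula (3.2) are Samuels', and (3.1) is equivalent to formula (3.3) of [6]. The reduction of monotonicity to a comparison of the two endpoints is also his. Computing the limit as a ratio of expectations over a cycle goes back at least to Smith and Pyke [7].

The proof in [6] starts from Theorem 4.1 of [7]. It uses the mean length of a long block, with and without randomization, and the mean number of tosses of each coin in each test, and then compares the resulting three-part expressions. Here those steps are replaced by $(*)$ and the single product (3.3). I know of no earlier use of $(*)$, although regarding each toss as the possible start of a pattern is familiar from Li [4]. The bound in (3.3) is an elementary instance of the likelihood-ratio idea of [1] and [2].
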